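# Counting Level Sets: A Short Proof of the Evidence Bound for Hypothesize-and-Bound Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract** A hypothesize-and-bound algorithm discards a hypothesis when an upper bound for its evidence falls below a lower bound for the evidence of a competitor. The main theorem of Rother, Schütz and Vidal supplies this upper bound for shapes, in terms of a sorted list of summaries of the image and the prior. Its original proof uses inverse distribution functions and a rearrangement lemma. We obtain the same bound, under the same hypotheses, by counting the level sets that contain a point and integrating once.

The theorem ends with a claim about the measure of the optimal shape. We show that this claim is false if read literally. The same count proves the version that the original argument supports, and bounds the error in the literal version.

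**Keywords** Hypothesize-and-bound · shape priors · level sets · semidiscrete shapes · bounds from marginals

## 1 Introduction

Suppose that we know how much of an image region looks like foreground, and how much of it a shape prior expects to be foreground, but not where these parts lie. How well can the image and the prior agree? A cheap answer lets a vision system reject a hypothesis without visiting the pixels of the region.

### 1.1 Bounds for the evidence

Rother, Schütz and Vidal [1] built their *hypothesize-and-bound* (H&B) algorithm on such an answer. They score a hypothesis $H$ by its *evidence* $L(H)$, and enclose this score using a few numbers, called *summaries*, for each element of a partition of the image. The lower bound [1, Theorem 1] comes from evaluating one shape. The upper bound [1, Theorem 2] must hold for all shapes and all arrangements of the data within each element. It is the main theorem of that work, and the subject of this article.

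### 1.2 Paper contributions

Our first contribution is a proof of the upper bound from one observation. Up to complements, the $4m+2$ entries of the two summaries are the measures of $4m+2$ level sets, and *the bound is the threshold spacing times the total measure of the sets left after discarding the $2m$ largest*. In this form the inequality holds point by point. The proof uses no auxiliary lemma and needs no special treatment of ties or of fields that are constant on pixels.

Our second contribution concerns the last sentence of [1, Theorem 2], which places the measure of the optimal shape in an explicit interval. For the shape that maximizes the evidence of the given fields, this is false. We prove that the interval is exactly the set of measures that are optimal when only the summaries are known. We also bound the distance from the true optimum to the interval. The validity of the bounds used to discard hypotheses is unaffected.

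### 1.3 Paper organization

Section 2 discusses earlier proofs and the ideas we borrow. Section 3 gives the definitions, and Section 4 proves the bounds. Section 5 examines the claim about the optimal shape, and Section 6 concludes. The supplementary material proves a sharpness statement on which the theorems do not depend.

## 2 Prior work

Two lines of work are relevant: the theory of shapes developed for H&B algorithms, and probability bounds that use only marginal information.

### 2.1 Shapes and summaries

The proof in [1] first enlarges the problem to all fields with given distribution functions. It then groups shapes by their measure, exchanges suprema, and applies a rearrangement lemma [1, Lemma 1] to each field. Finally it replaces two inverse distribution functions by step functions and maximizes the integral of their sum.

That lemma is a form of the bathtub principle [3, Theorem 1.14]. In [1] it is worked out for continuous, strictly increasing distribution functions. The remaining case, which includes every field produced from pixels, is only indicated. The sequel [2] reuses the theory for 3D shapes. We know of no later simplification of the proof.

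The proof below needs none of these steps. Counting the level sets through a point is the discrete form of the familiar layer cake representation [3, Theorem 1.13].

### 2.2 Bounds from marginals

Among random variables with given marginals, $\mathbb E(X+Y)^+$ is largest when $X$ and $Y$ are comonotonic; see Meilijson and Nádas [4] and the short proof of Kaas et al. [5]. The underlying inequality is
$$(X+Y)^+\le (X-t)^++(Y+t)^+ .$$
This gives the shortest route we know from the literature to the upper bound. One rounds both fields, expands the two expectations in terms of the summaries, and shows that some $t$ selects the right entries of the merged list. Our pointwise bound is closely related, but it involves no $t$. It does not even use that the level sets of a field are nested.

The closest idea to ours appears in the bound of Rüger [6] and Morgenstern [7] for the probability that at least $k$ of $n$ events occur (see [8] for a recent account). There one sets aside the $r$ most probable events, which lowers the number that occur by at most $r$. We borrow this device. What we add is the observation that the formula of [1] is an instance of it. None of the cited results is used as a premise.

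## 3 Definition of the problem

We work in the setting of [1]. The domain $\Omega\subset\mathbb R^d$ has finite Lebesgue measure $|\Omega|$, and $\Pi$ is a finite partition of $\Omega$ into measurable sets. We write $t^+\triangleq\max(t,0)$, and $\mathbf 1_E$ for the indicator of a set $E$.

**Definition 1 (Shapes)** A *continuous shape* is an open set $q\subset\Omega$ whose boundary has measure zero. We identify it with its indicator. A *discrete shape* labels each $\omega\in\Pi$ with 0 or 1. A *semidiscrete shape* assigns to each $\omega\in\Pi$ a number in $[0,|\omega|]$. The semidiscrete shape *equivalent* to $q$ is $\tilde q(\omega)\triangleq|q\cap\omega|$.

**Definition 2 (Bernoulli fields and evidence)** A *Bernoulli field* (BF) $B$ is specified by a measurable logit function $\delta_B:\Omega\to(-\delta_{max},\delta_{max})$. Its constant term is $Z_B\triangleq-\int_\Omega\log(1+e^{\delta_B})$. Let $B_f$ and $B_H$ be the BFs of the image and of the hypothesis, with logit functions $\delta_f$ and $\delta_H$, and put $g\triangleq\delta_f+\delta_H$. The *evidence* is
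$$L(H)\triangleq Z_{B_H}+\sup_q\int_\Omega q\,g, \tag{1}$$
where $q$ ranges over continuous shapes.

**Definition 3 (Summaries)** Fix an integer $m\ge1$ and let $h\triangleq\delta_{max}/m$. For $i\in\{f,H\}$ and $\omega\in\Pi$, the *mean-summary* and the *m-summary* are, respectively,
$$\hat Y_{i,\omega}\triangleq\int_\omega\delta_i,\qquad
\tilde Y^k_{i,\omega}\triangleq\big|\{x\in\omega:\delta_i(x)<kh\}\big|\quad(k=-m,\dots,m).$$
We list the entries of the two $m$-summaries of $\omega$ together, with repetitions, as
$$y_1\le y_2\le\dots\le y_{4m+2}.$$
The dependence of $y_j$ on $\omega$ is left implicit. In [1] this number is written $\tilde Y^j_{f\oplus H,\omega}$.

The problem is to bound (1) using only $Z_{B_H}$ and the summaries.

## 4 Bounding mechanism

We first derive the two bounds (Section 4.1), and then identify the semidiscrete shapes associated with the upper one (Section 4.2).

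### 4.1 Derivation of the bounds

We include the lower bound for completeness, with the argument of [1]. As is implicit there, it takes the partition elements to have boundaries of measure zero, so that discrete shapes produce continuous ones. The upper bound does not need this assumption.

**Theorem 1 (Lower bound for $L(H)$ [1])** *Every pair of BFs with the given mean-summaries satisfies*
$$L(H)\ge\underline L_\Pi(H)\triangleq Z_{B_H}+\sum_{\omega\in\Pi}\big(\hat Y_{f,\omega}+\hat Y_{H,\omega}\big)^+ .$$

*Proof:* In (1), take $q$ to be the union of the interiors of the elements with $\hat Y_{f,\omega}+\hat Y_{H,\omega}>0$. ∎

**Theorem 2 (Upper bound for $L(H)$ [1])** *Every pair of BFs with the given $m$-summaries satisfies*
$$L(H)\le\overline L_\Pi(H)\triangleq Z_{B_H}+\sum_{\omega\in\Pi}\overline{\mathcal L}_\omega,
\qquad
\overline{\mathcal L}_\omega\triangleq h\sum_{j=2m+1}^{4m+1}(j-2m)(y_{j+1}-y_j).$$

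*Proof:* Fix $\omega\in\Pi$. List the level sets $\{x\in\omega:\delta_i(x)\ge kh\}$, for $i\in\{f,H\}$ and $-m\le k\le m$, as $E_1,\dots,E_{4m+2}$ in order of non-increasing measure. Their measures are $e_j=|\omega|-y_j$, and $e_{4m+2}=0$ because $\delta_i<mh$.

A number $t\in(-mh,mh)$ reaches exactly $\lfloor t/h\rfloor+m+1$ of the thresholds $kh$, and this count exceeds $t/h+m$. Adding the counts for $\delta_f(x)$ and $\delta_H(x)$ gives, on $\omega$,
$$g\;\le\;h\Big(\sum_{j=1}^{4m+2}\mathbf 1_{E_j}-2m\Big)\;\le\;h\sum_{j>2m}\mathbf 1_{E_j}. \tag{2}$$
The right side is non-negative, so it also bounds $qg$ for every shape $q$. Integrating,
$$\int_\omega q\,g\;\le\;h\sum_{j>2m}e_j
\;=\;h\sum_{j=2m+1}^{4m+1}(j-2m)(e_j-e_{j+1})\;=\;\overline{\mathcal L}_\omega, \tag{3}$$
where the first equality follows by collecting the coefficient of each $e_j$. Sum over $\omega$ and take the supremum over $q$. ∎

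### 4.2 The optimal semidiscrete shapes

The interval in the last sentence of [1, Theorem 2] is
$$I_\omega\triangleq\big[\,|\omega|-y_{2m+1},\;|\omega|-y_{2m}\,\big]=[e_{2m+1},e_{2m}].$$
It is obtained there by maximizing, over $s\in[0,|\omega|]$, the function
$$U_\omega(s)\triangleq h\int_{|\omega|-s}^{|\omega|}\big(\#\{j:y_j<a\}-2m\big)\,da
=h\Big(\sum_{j=1}^{4m+2}\min(s,e_j)-2ms\Big). \tag{4}$$
The two expressions agree because the condition $y_j<a$ holds on a part of the integration range of length $\min(s,e_j)$. The next proposition recovers this part of the original argument from the same count.

**Proposition 1 (Optimal semidiscrete shapes)** *For every continuous shape $q$ and every $\omega\in\Pi$,*
$$\int_\omega q\,g\le U_\omega(\tilde q(\omega)).$$
*The maximum of $Z_{B_H}+\sum_\omega U_\omega(\tilde q(\omega))$ over semidiscrete shapes is $\overline L_\Pi(H)$. It is attained at $\tilde q_*$ if and only if $\tilde q_*(\omega)\in I_\omega$ for all $\omega$.*

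*Proof:* For the inequality, integrate the first half of (2) over $q\cap\omega$ and use $|q\cap E_j|\le\min(\tilde q(\omega),e_j)$. For the maximum, subtract (4) from $\overline{\mathcal L}_\omega=h\sum_{j>2m}e_j$ to get
$$\overline{\mathcal L}_\omega-U_\omega(s)=h\sum_{j\le2m}(s-e_j)^++h\sum_{j>2m}(e_j-s)^+. \tag{5}$$
This is non-negative, and it vanishes exactly when $e_{2m+1}\le s\le e_{2m}$. ∎

The function $U_\omega$ also has an intrinsic meaning: it is the best score that the $m$-summaries allow a shape of a given measure.

**Proposition 2 (Sharpness)** *Fix the $m$-summaries of a pair of BFs, and a continuous shape $q$. The supremum of $\int_\Omega q\,g$ over all pairs of BFs with these $m$-summaries is $\sum_\omega U_\omega(\tilde q(\omega))$.*

*Proof:* See the supplementary material. ∎

## 5 The shape that maximizes the evidence

As worded, [1, Theorem 2] says that the continuous shape maximizing (1) satisfies $\tilde q(\omega)\in I_\omega$. This passes from the maximizer of a bound to the maximizer of the quantity being bounded. We show that this step fails, and then prove a substitute.

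### 5.1 Counterexamples

In both examples $\Omega=(0,1)^d$, $\Pi=\{\Omega\}$, and $m\ge1$ is arbitrary. We write $x_1$ for the first coordinate.

*Example 1.* Fix $t\in[0,1]$. Let $\delta_H=-h/2$ everywhere, and let $\delta_f$ equal $3h/4$ where $x_1<t$ and $h/4$ elsewhere. The $m$-summaries do not depend on $t$. Their sorted list consists of $2m+1$ zeros followed by $2m+1$ ones, so $I_\Omega=\{1\}$.

However, $g=h/4$ where $x_1<t$ and $g=-h/4$ elsewhere. The maximizing shape is therefore $\{x\in\Omega:x_1<t\}$, up to a null set, and has measure $t$. The claim fails for every $t<1$. Moreover, these $m$-summaries place no restriction at all on the measure of the maximizer.

*Example 2.* The failure also occurs for fixed fields, however large $m$ is. Let $c=\delta_{max}/3$, and let $(\delta_f,\delta_H)$ equal $(c,-2c)$ where $x_1<1/2$ and $(-2c,c)$ elsewhere. Then $g=-c$, so the maximizing shape is empty. Yet the $2m+2$ level sets with $k\le0$ all have measure at least $1/2$, so $I_\Omega\subset[1/2,1]$.

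### 5.2 Distance to the intervals

For the true maximizer, the total distance to the intervals is controlled by the gap between the bounds. An H&B algorithm already computes this gap.

**Corollary 1 (Location of the maximizer)** *If the continuous shape $q$ attains the supremum in (1), then*
$$\sum_{\omega\in\Pi}\operatorname{dist}\big(\tilde q(\omega),I_\omega\big)\le\frac{\overline L_\Pi(H)-L(H)}{h}. \tag{6}$$
*In the setting of Theorem 1, this is at most $\big(\overline L_\Pi(H)-\underline L_\Pi(H)\big)/h$.*

*Proof:* The terms $j=2m$ and $j=2m+1$ of (5) add up to $h\operatorname{dist}(s,I_\omega)$. Proposition 1 then gives
$$\int_\omega q\,g\le\overline{\mathcal L}_\omega-h\operatorname{dist}\big(\tilde q(\omega),I_\omega\big).$$
Summing over $\omega$ proves (6), and Theorem 1 gives the last claim. ∎

In Example 1 with $t=0$, both sides of (6) equal 1. Hence the factor $1/h$ cannot be improved.

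## 6 Conclusions

The upper bound of Rother, Schütz and Vidal is the integral of the pointwise inequality (2). This proves it for all measurable logit functions in the prescribed range, without rearrangements or inverse distribution functions.

The same inequality explains the semidiscrete shapes returned with the bound. They are exactly the shapes to which the $m$-summaries allow the highest score. They need not be equivalent to the true maximizer, whose distance from them is bounded by (6).

## 7 Supplementary material

**Proposition 2 (Sharpness)** *Fix the $m$-summaries of a pair of BFs, and a continuous shape $q$. The supremum of $\int_\Omega q\,g$ over all pairs of BFs with these $m$-summaries is $\sum_\omega U_\omega(\tilde q(\omega))$.*

*Proof:* By Proposition 1 the supremum is at most this sum. We construct fields that approach it, one element at a time. On elements of measure zero, set both logit functions to zero.

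Let $|\omega|>0$ and $s=\tilde q(\omega)$. Choose an increasing family of measurable sets $A_a\subset\omega$, for $0\le a\le|\omega|$, such that $|A_a|=a$, $A_0=\emptyset$, $A_{|\omega|}=\omega$, and $A_s=q\cap\omega$ up to a null set. Such a family is obtained by sweeping a hyperplane first across $q\cap\omega$ and then across $\omega\setminus q$, since the swept measure varies continuously.

For $i\in\{f,H\}$, let $F_i^k$ be the member of this family with measure $|\omega|-\tilde Y^k_{i,\omega}$. Then
$$\omega=F_i^{-m}\supset\dots\supset F_i^m=\emptyset .$$
Given $0<\eta<h$, define
$$\delta_i\triangleq(k+1)h-\eta\quad\text{on }F_i^k\setminus F_i^{k+1}\qquad(k=-m,\dots,m-1).$$
This function takes values in $(-\delta_{max},\delta_{max})$, and its level set at the threshold $kh$ is $F_i^k$. It therefore has the prescribed $m$-summary.

A point of $F_i^k\setminus F_i^{k+1}$ lies in exactly $k+m+1$ of the level sets of $\delta_i$. Hence, on $\omega$,
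$$g=h\Big(\sum_{i,k}\mathbf 1_{F_i^k}-2m\Big)-2\eta .$$
Because the family is increasing, $|q\cap F_i^k|=\min(s,|F_i^k|)$. The measures $|F_i^k|$ are the numbers $e_j$, so (4) gives
$$\int_\omega q\,g=U_\omega(s)-2\eta s.$$
Sum over $\omega$ and let $\eta\to0$. ∎
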